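# Placebo Reforms in Centralized School Choice Systems: A Quadratic Threshold for Robust Counterfactuals in Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Mourifié (2025) compute sharp bounds on counterfactual stable matchings when capped rank-order lists reveal preferences only in part. We ask what these bounds say about a placebo, a reform that changes nothing. Our markets have $N$ i.i.d. students and $J$ programs of comparable popularity. Some students fill their lists, some list one program, and programs rank students sufficiently differently. Under regularity conditions, the placebo bounds on the STEM gender gap have width of exact order $\min\{1,J^2/N\}$. The sign of the effect is not identified for a small uniform expansion, nor for a small reweighting of scores that satisfies an overlap condition. Removing one seat from every program, by contrast, collapses the bounds. If scores have independent idiosyncratic components and $J^2/N\to\infty$, the placebo identified set converges to an explicit Fréchet interval. A single extra seat then yields the same interval, even if the observed and counterfactual matchings must both be student-optimal.

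**Keywords:** Matching, School choice, Partial identification, Core convergence, Placebo, STEM gap.

**JEL Classification:** C14, C78, D47.

## 1 Introduction

A method for evaluating reforms can be tested on a reform that does nothing. If the method returns an interval, its width measures ambiguity that is present before any policy is applied. We carry out this test for the counterfactual bounds of Li and Mourifié (2025), henceforth LM.

LM infer a partial order for each student from her rank-order list (ROL) and her assignment. They then optimize an outcome, such as the gender gap in STEM enrollment, over all matchings that are stable in the counterfactual for some completion of these orders. Under a placebo, the observed matching is stable for every completion. Other matchings may be stable too.

The literature on large markets suggests that those other matchings should not matter. The set of stable matchings is small with short random lists (Immorlica and Mahdian, 2005; Kojima and Pathak, 2009) and in unbalanced random markets (Ashlagi, Kanoria and Leshno, 2017). It is also small, generically, with a fixed number of large programs (Azevedo and Leshno, 2016). These results concern one random preference profile. Sharp bounds range over all completions, including those tailored to the realized cutoffs.

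Our first contribution is to determine how large a market must be for the placebo bounds to close. Suppose every program attracts a share of order $1/J$ of students who list nothing else. Then the expected number of students with an unidentified assignment is $O(J^2)$, for every $N$ (Theorem 1). In regular markets whose programs rank students sufficiently differently, this order is attained and the width is of order $\min\{1,J^2/N\}$ (Theorem 2). The number of students per program must therefore be large relative to the number of programs.

Our second contribution concerns small reforms in the same markets. Adding $s$ seats to every program gives a width of order $\min\{1,(s+1)J^2/N\}$ and, if $s=o(N/J)$, leaves the sign of the effect unidentified. Removing one seat from every program gives a width of $O_p(J\log N/N)$. Under an overlap condition, a small reweighting of exam scores also leaves the sign unidentified (Theorem 3).

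Our final contribution is the limit of the identified set when $J^2/N\to\infty$ and scores have independent idiosyncratic components. The bounds behave as if admitted students with full lists could trade seats freely, so the integer program reduces asymptotically to four counts (Theorem 4). Selecting the student-optimal matching does not repair this: one extra seat restores the whole interval (Theorem 5).

The matchings in question are weakly stable in the sense of Irving (1994). The closest probabilistic result we know is Pittel (2019), who shows that their expected number grows super-exponentially in one-to-one markets with random partial orders. His orders are exogenous. Ours are revealed by an equilibrium, and we measure the distance between matchings. Bertanha, Luflade and Mourifié (2023) bound causal effects at cutoffs under strategic reporting. Bertanha et al. (2026) bound the effects of reforms on later outcomes, computing assignments from the submitted lists. To our knowledge, the behavior of LM's bounds near the status quo has not been studied. Our proofs borrow the improvement cycles of Erdil and Ergin (2008) and an exchangeability argument used by Efron (1965) and Buchta (2005) for random convex hulls.

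Section 2 sets out the model. Section 3 studies the placebo and small reforms, and Section 4 derives the limits. Section 5 relates the results to LM's Chilean application, and Section 6 concludes. All proofs are in the appendix.

### Notation and preliminaries

We write $Y_N\gtrsim_p a_N$ if, for every $\eta>0$, some $c>0$ satisfies $\liminf\mathbb P(Y_N\ge ca_N)\ge1-\eta$. We write $Y_N\asymp_p a_N$ if also $Y_N=O_p(a_N)$. "With high probability" means with probability tending to one. A score is *between* $y$ and $y'$ if it lies in $[\min(y,y'),\max(y,y'))$. The length of an interval $I$ is $|I|$, and $d_H$ is the Hausdorff distance. Constants $C,C'$ do not depend on $N$ and may change from line to line.

## 2 Analytical framework and matching environment

There are $N$ students, $J$ programs with capacities $q_j\ge1$, and an outside option $0$. Put $m=N/J$. Each program is either STEM or non-STEM.

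Student $\omega$ has a gender $G_\omega$, a ROL $R_\omega$ and scores $S_\omega=(S_{\omega j})_j$. These types are i.i.d., and each $S_j$ is normalized to be uniform on $[0,1]$. A ROL contains at most $K\ge2$ programs, not counting $0$. It is *full* if it contains exactly $K$. A student who lists only $j$ is an *anchor* of $j$.

Given strict preferences, a matching is stable if and only if it is supported by cutoffs (Azevedo and Leshno, 2016). This means that every student receives her favorite option among $0$ and the programs whose cutoffs she meets, and that programs with empty seats have cutoff zero. By *the* cutoff of a full program we mean its lowest admitted score.

A student's *list preference* ranks her listed programs in order, then $0$, then the rest. The observed matching $\mu$ is the outcome of student-proposing deferred acceptance (DA) on the lists, and $c$ denotes its cutoffs. Let $w_j$ be the highest-scoring student who lists $j$ above her assignment. Let $b_j$ be her score, with $b_j=0$ if there is no such student.

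We use LM's stability and undominated-strategy assumptions. By their Proposition 3, a strict preference is *admissible* for $\omega$ if and only if:

1. it ranks her listed programs in the listed order, above $0$;
2. it ranks all unlisted programs below $0$, unless her list is full;
3. $\mu(\omega)$ is its best option among those feasible at $c$.

A reform specifies capacities $\tilde q$ and scores $\tilde S$. The *placebo* has $\tilde q=q$ and $\tilde S=S$. Let $\mathcal D$ be the set of matchings that are stable after the reform for some admissible profile. It contains the *plug-in* matching $\tilde\mu$, obtained by rerunning DA on the lists. Define $\tilde c$ and $\tilde b$ from $\tilde\mu$ as $c$ and $b$ were defined from $\mu$.

With $N_M$ men and $N_W$ women, the gender gap is
$$\theta(d)=\frac{\#\{\text{men in STEM under }d\}}{N_M}-\frac{\#\{\text{women in STEM under }d\}}{N_W}.$$
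Its identified set is $\Theta=\{\theta(d):d\in\mathcal D\}$, with minimum $\underline\theta$ and maximum $\overline\theta$. These are LM's sharp bounds.

**Example 1.** There are three programs with one seat each, only program 1 is STEM, and $K=2$. Ana lists $(1,3)$ and scores $0.8$ at program 1 and $0.6$ at program 2. Ben lists $(2,3)$ and has these two scores reversed. Programs 1 and 2 each have an anchor with score $0.5$. Thus Ana attends 1, Ben attends 2, and both cutoffs are $0.8$.

The data allow Ana's favorite to be 2 and Ben's to be 1. Exchanging their seats is then stable, so the placebo does not identify $\theta$. An anchor with score $0.7$ would block the exchange. ∎

All our lower bounds use the following generalization of this example.

**Proposition 1.** *Let $\mu'$ be stable for the list preferences under scores $\tilde S$ and some capacities. Let $b'_j$ be the highest $\tilde S_{\omega j}$ among students who list $j$ above $\mu'(\omega)$, or zero if there are none. Let $d$ be a matching for capacities $\tilde q$ that fills every program filled by $\mu'$. Suppose each student with $d(\omega)\neq\mu'(\omega)$ has a full list and receives an unlisted program $j$ with*
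$$S_{\omega j}<c_j\quad\text{and}\quad\tilde S_{\omega j}>b'_j .$$
*Move each such student's new program to the top of her list preference, and give everyone else her list preference. This profile is admissible, and $d$ is stable for it. In particular, $d\in\mathcal D$.*

## 3 Sharp bounds under placebo and small reforms

### 3.1 A finite-sample bound

Let $U$ be the number of students with $d(\omega)\ne\mu(\omega)$ for at least one $d\in\mathcal D$.

**Theorem 1.** *Suppose $\mathbb P(R=(j)\mid S_j)\ge\kappa_j>0$ for every $j$. Under the placebo, or a reform that adds one seat to a given program,*
$$\mathbb E[U]\le4\sum_j\frac1{\kappa_j}.$$

The bound holds for every $N$, all capacities and any dependence among a student's scores. If $\kappa_j=1/(\Lambda J)$, it equals $4\Lambda J^2$.

**Remark 1.** Suppose each type also contains an observed shortlist that includes all the student's acceptable programs. If $j$ is shortlisted with probability at most $\pi_j$ given $S_j$, the bound improves to $4\sum_j\pi_j/\kappa_j$. With $\kappa_j$ of order $1/J$ and evenly spread shortlists of size $\bar K$, this is $O(\bar KJ)$. In particular, when the list preferences are known to be true, a vanishing share of students has several stable assignments as soon as $m\to\infty$.

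### 3.2 Capacity reforms

From now on $N\to\infty$. The type distribution, $J$ and the capacities may depend on $N$. The cap $K$ and the constants $\Lambda\ge1$ and $\epsilon\in(0,1/4)$ are fixed.

**Assumption 1** (Regular market).

(i) $J/\log N\to\infty$, $m/\log N\to\infty$, and each gender has probability at least $1/\Lambda$.

(ii) For all $j$, $\mathbb P(R=(j)\mid S_j)\ge1/(\Lambda J)$ and $\mathbb P(j\in R\mid S)\le\Lambda/J$.

(iii) With high probability, every cutoff of $\mu$ lies in $[2\epsilon,1-2\epsilon]$.

If all programs use one score, each profile has a unique stable matching and the placebo is point identified. A lower bound therefore requires programs to disagree. Call a student *secure at $a$* if her list is full, it begins with $a$, and $S_a>1-\epsilon$.

**Assumption 2** (Programs rank students differently).

(i) For $j\ne k$, the pair $(S_j,S_k)$ has a density bounded by $\beta_{jk}$ on $[\epsilon,1-\epsilon]^2$, where $\sum_{j\ne k}\beta_{jk}\le\Lambda J^2$.

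(ii) There is a set $\mathcal P$ of at least $J^2/\Lambda$ pairs, each consisting of a STEM and a non-STEM program, with the following property. For each pair in either order $(a,j)$, each gender $g$ and each interval $I\subseteq[\epsilon,1-\epsilon]$,
$$\mathbb P(\text{secure at }a,\ G=g,\ j\notin R,\ S_j\in I)\ge\frac{|I|}{\Lambda J}.\tag{1}$$

Part (ii) says that, for a positive fraction of pairs, a student can be comfortably admitted to either program while being marginal at the other.

**Example 2.** Impose the growth conditions of Assumption 1(i). Let odd-numbered programs be STEM and let $q_j=\lfloor m/2\rfloor$. Gender is a fair coin, list length is uniform on $\{1,\dots,K\}$, and the list is uniform given its length. Gender, list and scores are independent. With $\Phi$ the normal distribution function, consider two score models.

(a) *Weighted exams.* $S_j=\Phi(\alpha_j'X)$, where $X$ is standard normal in a fixed dimension of at least three. The weights $\alpha_j$ are drawn once, independently and uniformly from a spherical cap of angular radius at most $\pi/4$.

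(b) *Ability plus noise.* $S_j=\Phi(\rho V+\sqrt{1-\rho^2}\,\zeta_j)$, where $V$ and the $\zeta_j$ are independent standard normals and $0\le\rho<1$.

Both satisfy Assumptions 1 and 2, in case (a) for almost every sequence of weights. ∎

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\tilde S=S$ and $\tilde q_j=q_j+s$ for all $j$, where the integer $s$ may depend on $N$.*

*(i) If $0\le s\le m$, then*
$$\overline\theta-\theta(\tilde\mu)\asymp_p\min\Big\{1,\frac{(s+1)J^2}{N}\Big\},$$
*and the same holds for $\theta(\tilde\mu)-\underline\theta$. If also $s=o(m)$, then $\underline\theta<\theta(\mu)<\overline\theta$ with high probability.*

*(ii) If $-\min_jq_j<s\le-1$, then*
$$\max_{d\in\mathcal D}|\theta(d)-\theta(\mu)|=O_p\Big(\frac{(|s|+\log N)J}{N}\Big).$$

Taking $s=0$, the placebo width tends to zero in probability if and only if $N/J^2\to\infty$.

The reason for the threshold is as follows. A program has order $m$ applicants, so the gap between its last admitted and first rejected scores has order $1/m$. The whole cohort places order $N/m=J$ students in that gap. Those with full lists may have wanted the program without listing it. Each pair in $\mathcal P$ then supports an exchange as in Example 1 with probability bounded away from zero, and there are order $J^2$ pairs. Removing a seat everywhere prevents any cutoff from falling, which rules out all these exchanges at once.

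### 3.3 Reweighting scores

Now let $\tilde q=q$, and let the new scores $\tilde S$, also with uniform marginals, be part of the type. The parameter $t$ measures the size of the reform.

**Assumption 3** (Score reform of size $t$).

(i) Parts (ii) and (iii) of Assumption 1 also hold for $\tilde S$ and $\tilde\mu$.

(ii) For all $j$ and $y$, $\mathbb P\big(j\in R,\ \mathbf 1\{S_j\ge y\}\ne\mathbf 1\{\tilde S_j\ge y\}\big)\le\Lambda t/J$.

(iii) For every $L$ there is $\lambda_L>0$ such that, for large $N$, each event in (1), intersected with $\{\tilde S_a>1-\epsilon,\ \tilde S_j>S_j+Lt\}$, has probability at least $\lambda_L|I|/J$.

Part (iii) is an overlap condition: some marginal students gain much more than is typical. In Example 2(a), the assumption holds when $t\to0$ and each $\alpha_j$ is replaced by the normalization of $\alpha_j+tv$. Here $v$ is a fixed unit vector, such as the direction of GPA.

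**Theorem 3.** *Suppose Assumptions 1–3 hold, $t\ge1/m$ and $t\to0$. Then*
$$\min\{\overline\theta-\theta(\tilde\mu),\ \theta(\tilde\mu)-\underline\theta\}\gtrsim_p\min\{1,Jt\},\qquad|\theta(\tilde\mu)-\theta(\mu)|=O_p\Big(t+\frac{\log N}m\Big).$$
*Consequently, $\underline\theta<\theta(\mu)<\overline\theta$ with high probability.*

For score reforms we prove only this lower bound on the width.

**Remark 2.** The lower bounds in Theorems 2 and 3 persist under weaker assumptions on behavior, such as stability alone, because $\mathcal D$ grows. LM's selectivity assumption goes the other way: it ranks a listed program above any less selective unlisted program. For a fixed selectivity ranking, the lower bounds survive these extra relations if the event in (1) also requires that no listed program be more selective than $j$. The proofs are unchanged.

## 4 The identified set with many programs

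### 4.1 Convergence to Fréchet bounds

Among students who have full lists and are matched under $\mu$, let $n_{MS}$ and $n_{WS}$ count the men and women in STEM. Let $n_{MO}$ and $n_{WO}$ count those in other programs. Put $h=1/N_M+1/N_W$ and
$$\theta^-=\theta(\mu)-h\min\{n_{MS},n_{WO}\},\qquad\theta^+=\theta(\mu)+h\min\{n_{MO},n_{WS}\}.$$
These are the Fréchet bounds obtained by permuting those students among their seats, with no regard to scores or stability.

**Assumption 4** (Idiosyncratic scores). The type includes a latent variable $V$, and there is a function $f>0$. Neither $f$ nor the law of $V$ depends on $N$. Given $V$, $G$, $R$ and the scores at listed programs, the scores at unlisted programs are independent, with densities at least $f(V)$ on $[\epsilon,1-\epsilon]$. Moreover,
$$\mathbb P(R\text{ is full and }S_j<\epsilon\text{ for all }j\in R)\ge1/\Lambda.$$

Example 2(b) satisfies this assumption. Example 2(a) does not.

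**Theorem 4.** *Suppose Assumptions 1 and 4 hold and $J^2/N\to\infty$. If the reform adds $s$ seats to every program, with $0\le s=o(m)$, then $d_H(\Theta,[\theta^-,\theta^+])\to0$ in probability.*

The limit does not depend on $s$. To first order, the bounds for a small expansion are the bounds for doing nothing.

### 4.2 Selecting the student-optimal matching

One might attribute this width to the use of all stable matchings. To remove that freedom, keep only the admissible profiles for which $\mu$ is the student-optimal stable matching. For each such profile, evaluate $\theta$ at the student-optimal stable matching after the reform. Call the resulting set $\Theta^{DA}\subseteq\Theta$. Under the placebo it is the single point $\theta(\mu)$.

**Theorem 5.** *Suppose Assumptions 1 and 4 hold and $J^2/N\to\infty$. If the reform adds one seat to one given program, then $d_H(\Theta^{DA},[\theta^-,\theta^+])\to0$ in probability.*

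In the proof, the exchanges into each participating program are blocked by one student who wants that program and has a slightly higher score. These students form a single vacancy chain. The extra seat moves all of them, which releases every exchange.

## 5 Implications for empirical work

LM's 2010 cohort has 97,138 students and 962 programs, and about 18% of lists are full. Thus $J^2/N\approx9.5$, and the ratio is about 95 in the 10% subsample used for their counterfactuals. Their upper bound falls below the observed gap only once the minimum GPA weight reaches 70%, against actual weights of 20–40%.

This pattern is consistent with Theorem 3. We have not recomputed their bounds, however, and our assumptions are idealized. For instance, Assumption 2(i) excludes programs with identical scores.

The results suggest reporting placebo bounds next to policy bounds, which takes one more run of the same integer programs. They also indicate which data would help. By Remark 1, even unranked shortlists replace the requirement $m\gg J$ with $m\gg\bar K$.

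## 6 Conclusion

A market can be large enough for its core to be small and still be too small for robust counterfactual bounds to close. In regular random markets whose programs rank students differently, the placebo bounds close exactly when $N/J^2\to\infty$. With idiosyncratic scores and $N/J^2\to0$, they converge to Fréchet bounds. We leave open the limit when $N/J^2$ tends to a positive constant.

## Appendix A. Proofs and Additional Results for Section 2

We use two known facts about strict preferences.

**(F1)** Adding seats makes every student weakly better off in the student-optimal stable matching (Roth and Sotomayor, 1990, Theorem 2.25, applied to seats).

**(F2)** Given a stable matching, consider each program $j$ that some student prefers to her assignment. Draw an arrow from $j$ to the assignment of the student with the highest score at $j$ among these. The matching is student-optimal if and only if the arrows contain no cycle. Executing a cycle gives a stable improvement, and the converse is Theorem 1 of Erdil and Ergin (2008).

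Note also that $\mu$ is stable before the reform, with cutoffs $c$, for every admissible profile.

### A.1 Proof of Proposition 1

Each modified preference belongs to a student with a full list, preserves her listed order, and promotes a program that is infeasible at $c$. Hence it is admissible. The matching $d$ is individually rational, and every student who moved has her first choice.

Suppose a student prefers $j$ to her assignment under $d$. She did not move, so she lists $j$ above $\mu'(\omega)$ and scores at most $b'_j$. Program $j$ is then full under $\mu'$, and hence under $d$. All its students under $d$ score above $b'_j$, so she does not block. ∎

### A.2 Auxiliary lemmas

**Lemma 1.** *Fix strict preferences. Let $d$ and $d'$ be stable for $(S,q)$ and $(S',q')$, with supporting cutoffs $\gamma$ and $\gamma'$. Let $T$ be the set of students with $\mathbf 1\{S_{\omega j}\ge\gamma_j\}\ne\mathbf 1\{S'_{\omega j}\ge\gamma_j\}$ for some acceptable $j$. Then at most $|T|+\sum_j(q_j-q'_j)^+$ students outside $T$ are matched under $d$ and unmatched under $d'$.*

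*Proof.* The programs in $B=\{j:\gamma'_j>\gamma_j\}$ are full under $d'$. In passing from $d$ to $d'$, a student outside $T$ loses no acceptable option outside $B$ and gains none inside $B$. So if $d(\omega)\notin B$, then $d'(\omega)\notin B$, and she remains matched if she was matched.

The students to be counted therefore come from $B$. At most $\sum_Bq_j$ students are in $B$ under $d$, and at least $\sum_Bq'_j-|T|$ of them remain there under $d'$. ∎

When $S'=S$, the set $T$ is empty and the lemma applies in both directions. Adding seats then unmatches nobody, and the matched sets differ by at most $\sum_j|q_j-q'_j|$ students. In particular, all stable matchings of one market match the same students, as in the rural hospitals theorem.

In Lemmas 2 and 3, assume $\mathbb P(R=(j)\mid S_j)\ge\kappa_j$. Under DA on the lists, let $\ell_{j,r}$ be the score of the $r$th highest unmatched anchor of $j$, or $0$ if there is none. Let $u_{j,r}$ be the score of the $r$th lowest matched anchor, or $1$ if there is none.

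**Lemma 2.** *In a market with $n$ students, let $D_r$ be either $c_j-\ell_{j,r}$ or $u_{j,r}-c_j$. For all integers $r,k\ge1$,*
$$\mathbb E[(\kappa_jD_r)^k]\le\frac{r(r+1)\cdots(r+k-1)}{(n+1)\cdots(n+k)}.\tag{2}$$
*Moreover, there is a random $\xi_j\ge0$ with $\mathbb E\xi_j\le4$ such that, for all $y\in[0,1]$,*
$$|y-c_j|\le\frac{2A_j(y)+2+\xi_j}{\kappa_jn},\tag{3}$$
*where $A_j(y)$ counts the anchors of $j$ with scores between $y$ and $c_j$.*

*Proof.* Draw $k$ additional students. With probability at least $\mathbb E[(\kappa_j(c_j-\ell_{j,r}))^k]$, all are anchors of $j$ with scores in $(\ell_{j,r},c_j)$. On this event, leaving them unmatched preserves stability. By Lemma 1, all $k$ then belong to the set of the $r+k-1$ highest unmatched anchors of $j$ in the enlarged market.

That set is defined symmetrically in the $n+k$ students. It therefore contains $k$ given students with probability at most $\binom{r+k-1}k/\binom{n+k}k$, which is the right side of (2).

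For $u_{j,r}-c_j$, give $j$ another $k$ seats in the enlarged market. If all newcomers are anchors with scores in $(c_j,u_{j,r})$, admitting them preserves stability. Now use the $r+k-1$ lowest matched anchors.

Summing the exponential series in (2) gives $\mathbb E\exp(\kappa_jnD_r/2)\le2^r$. Let $\xi_j$ be the supremum of $(\kappa_jnD_r-2r)^+$ over $r$ and over both choices of $D_r$. Then
$$\mathbb Ee^{\xi_j/2}\le1+2\sum_{r\ge1}(2/e)^r<e^2,$$
so $\mathbb E\xi_j\le4$. Finally, $|y-c_j|\le D_r$ on the appropriate side with $r=A_j(y)+1$. ∎

**Lemma 3.** *For a fixed set $A$ of one or two students, there is an interval $I_j^A\ni c_j$ that depends only on students outside $A$ and satisfies*
$$\mathbb E|I_j^A|\le\frac4{\kappa_j(N-|A|+1)}.$$
*If $|A|=1$, it also contains the cutoff of $j$ in every $d\in\mathcal D$, under the placebo or a one-seat expansion.*

*Proof.* Consider the market without $A$, at the original capacities, and let $z$ anchors of $j$ be matched there. Deleting the students in $A$ together with their seats leaves $\mu$ stable. By Lemma 1, the number of anchors outside $A$ matched under $\mu$ therefore lies in $[z-|A|,z]$. Applying Lemma 1 to a profile for which $d$ is stable, the number under $d$ lies in $[z-|A|,z+1]$.

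Matched anchors are always the highest-scoring ones. So we may take $[\ell_{j,2},u_{j,2}]$ if $|A|=1$ and $[\ell_{j,1},u_{j,3}]$ if $|A|=2$, both computed without $A$. The expectation bound is (2) with $k=1$. ∎

**Lemma 4.** *Under Assumption 1(ii), the number $Y_j(x)$ of students who list $j$ and score in $[c_j-x,c_j)$ satisfies $\mathbb EY_j(x)\le4\Lambda^3mx$.*

*Proof.* If $\omega'$ is counted, then $c_j>0$ is the score of another student $\omega$. Both list $j$, and
$$S_{\omega j}\in I_j^{\{\omega,\omega'\}},\qquad S_{\omega'j}\in[S_{\omega j}-x,S_{\omega j}).$$
The first interval is independent of both students. Summing over ordered pairs gives
$$\mathbb EY_j(x)\le N(N-1)\cdot\frac\Lambda J\cdot\frac{4\Lambda J}{N-1}\cdot\frac{\Lambda x}J=4\Lambda^3mx.\qquad∎$$

Under Assumption 1, with high probability, every $j$ and every interval $I$ satisfy
$$\#\{\omega:S_{\omega j}\in I\}\le C(N|I|+\log N),\qquad\#\{\omega:j\in R_\omega,\ S_{\omega j}\in I\}\le C(m|I|+\log N).\tag{4}$$
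To see this, cover $[0,1]$ by cells of length $\log N/N$ or $\log N/m$, respectively, and apply Chernoff's bound and a union bound.

**Lemma 5.** *Under Assumption 1, let $\tilde S=S$ and $\sigma=\sum_j|\tilde q_j-q_j|$. Uniformly over $d\in\mathcal D$, the feasibility of some program changes for $O_p(J(\sigma+J))$ students. The feasibility of some listed program changes for $O_p(\sigma+J\log N)$ students.*

*Proof.* Let $c(d)$ be the cutoffs of $d$. An anchor of $j$ with a score between $c_j$ and $c_j(d)$ is matched in exactly one of $\mu$ and $d$. Lemma 1 gives $\sum_jA_j(c_j(d))\le\sigma$. By (3),
$$\sum_j|c_j(d)-c_j|\le\frac\Lambda m\Big(2\sigma+2J+\sum_j\xi_j\Big)=O_p\Big(\frac{\sigma+J}m\Big).$$
Now apply (4), using $\log N=o(J)$ for the first claim. ∎

## Appendix B. Proofs of Results in Section 3

### B.1 Proof of Theorem 1

If $d(\omega)\ne\mu(\omega)$, the assignment she prefers is an acceptable program $j$ that is feasible under only one of the two cutoff vectors. By Lemma 3, $S_{\omega j}\in I_j^{\{\omega\}}$. This event does not depend on $d$, and by independence it has probability at most $4/(\kappa_jN)$. Sum over $j$ and $\omega$. For Remark 1, $j$ must also be shortlisted, which multiplies the bound by $\pi_j$. ∎

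### B.2 Proof of Theorem 2

**Upper bounds.** A student's assignment changes only if her feasible set changes. Each such student moves $\theta$ by at most $1/\min(N_M,N_W)=O_p(1/N)$. Since $\tilde\mu\in\mathcal D$ and $|\theta|\le1$, Lemma 5 gives the upper bounds in (i). Its second claim, applied with the list preferences, gives
$$|\theta(\tilde\mu)-\theta(\mu)|=O_p((s+\log N)/m).\tag{5}$$

For (ii), fix $d\in\mathcal D$ and let $B=\{j:c_j(d)<c_j\}$. These programs are full under $\mu$. Their students keep access to their assignments and gain no option outside $B$, so they remain in $B$. This is impossible for nonempty $B$, because every program has lost a seat. Hence feasible sets only shrink. A student moves only if she loses access to $\mu(\omega)$, a listed program. The second claim of Lemma 5 proves (ii).

**Lower bounds.** Fix $\eta>0$. Let $\mathcal E$ be the event in Assumption 1(iii).

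*Step 1: most programs have a gap.* Put $x=\delta(s+1)/m$ with $0<\delta\le\epsilon/2$. Call $j$ *good* if $\tilde b_j\le c_j-x$, and *bad* otherwise.

On $\mathcal E$, a bad program has $\tilde b_j>0$, so it is full under $\tilde\mu$ and has at least $s$ new students. By (F1), these students and the student who defines $\tilde b_j$ all list $j$ above their assignments under $\mu$. Their scores lie in $[\tilde b_j,c_j)$, so $Y_j(x)\ge s+1$. By Lemma 4, this has probability at most $4\Lambda^3\delta$.

Choose $\delta$ small. By Markov's inequality, with probability at least $1-\eta-o(1)$, the event $\mathcal E$ holds and at most $J/(2\Lambda)$ programs are bad. At least $J^2/(2\Lambda)$ pairs in $\mathcal P$ then consist of two good programs. Call these *good pairs*.

*Step 2: conditioning.* Let $\mathcal H$ record which students are secure, where they are secure, and the types of all other students. On $\mathcal E$, every applicant rejected in either DA run scores below $1-2\epsilon$. Secure students are thus never rejected. Changing their types, while keeping them secure at the same programs, changes no rejection and no cutoff.

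Hence $\mathcal E$ is $\mathcal H$-measurable, and on it so are $\mu,\tilde\mu,c$ and $\tilde b$. Given $\mathcal H$, secure students are independent. Each has the type distribution conditioned on being secure at her program.

By (1) and Chernoff's bound, with high probability the number of students secure at $a$ is within a factor two of its mean, for every $a$ occurring in $\mathcal P$. Fix a realization of $\mathcal H$ with this property and those of Step 1. Expectations in Steps 3 and 4 are conditional on it.

*Step 3: counting exchanges.* For a good pair $\{a,j\}$, a student secure at $a$ is *eligible for $j$* if she does not list $j$ and $S_j\in(c_j-x,c_j)$. Consider only men at non-STEM programs and women at STEM programs. Join a student at $a$ to a student at $j$ if each is eligible for the other's program.

By Proposition 1 with $\mu'=\tilde\mu$, exchanging seats along disjoint edges produces an element of $\mathcal D$. Each exchange raises $\theta$ by $1/N_M+1/N_W\ge4/N$. If $\nu$ is the largest number of disjoint edges, then
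$$\overline\theta-\theta(\tilde\mu)\ge4\nu/N.\tag{6}$$

Let $X_{aj}$ count the students under consideration at $a$ who are eligible for $j$. It is binomial. With $\lambda=1/\Lambda$, (1) and Assumption 1(ii) give
$$\lambda mx/2\le\mathbb EX_{aj}\le2\Lambda mx .$$
Since $mx$ is bounded away from zero, $\mathbb EX_{aj}^2\le C(mx)^2$. The number of edges is $Z=\sum X_{aj}X_{ja}$, summed over good pairs. By independence, $\mathbb EZ\ge N^2x^2/C$.

Let $Q$ be the sum of squared degrees. A student at $a$ has degree $\sum_j\mathbf 1\{\text{eligible for }j\}X_{ja}$. The variables $X_{ja}$ are independent of each other and of that student. By Assumptions 1(ii) and 2(i), the expected number of students at $a$ eligible for both $j$ and $k$ is at most $2\Lambda m\beta_{jk}x^2$. Expanding the square and summing over $a$,
$$\mathbb EQ\le CJ(mx)^2\Big(Jmx+mx^2\sum_{j\ne k}\beta_{jk}\Big)\le C'N(mx)^2Jx(1+Jx).$$

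Turán's theorem states that a graph with $n$ vertices and average degree $D$ has an independent set of size at least $n/(D+1)$. Applied to the line graph, it gives $Z^2\le\nu Q$. By the Cauchy–Schwarz inequality,
$$\mathbb E\nu\ge\frac{(\mathbb EZ)^2}{\mathbb EQ}\ge\frac NC\cdot\frac{Jx}{1+Jx}.\tag{7}$$

*Step 4: concentration.* Let $\nu_\omega$ be the value of $\nu$ after deleting student $\omega$. Then $\nu-\nu_\omega\in\{0,1\}$, and it is zero outside the $2\nu$ endpoints of a largest family of disjoint edges. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
$$\operatorname{Var}\nu\le\sum_\omega\mathbb E(\nu-\nu_\omega)^2\le2\,\mathbb E\nu .$$
The right side of (7) diverges, so $\nu\ge\mathbb E\nu/2$ with high probability.

Together with (6), this proves $\overline\theta-\theta(\tilde\mu)\gtrsim_p\min\{1,(s+1)J/m\}$. Reversing the genders bounds $\theta(\tilde\mu)-\underline\theta$. If $s=o(m)$, the rate in (5) is of smaller order, which gives $\underline\theta<\theta(\mu)<\overline\theta$ with high probability. ∎

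### B.3 Proof of Theorem 3

Let $T$ be the set in Lemma 1 for $\mu$, $\tilde\mu$ and the list preferences. If $\omega\in T$ because of program $j$, then either $S_{\omega j}\in I_j^{\{\omega\}}$, or an endpoint of that interval separates $S_{\omega j}$ from $\tilde S_{\omega j}$. Lemma 3 and Assumption 3(ii) give
$$\mathbb E|T|\le N\Lambda(4\Lambda/m+2t)\le CNt.$$

An anchor of $j$ with $c_j\le\tilde S_{\omega j}<\tilde c_j$ is unmatched under $\tilde\mu$. She is either in $T$ or matched under $\mu$. By Lemma 1, there are at most $2|T|$ such anchors in total. Apply (3) in the reformed market with $y=c_j$ to obtain $\mathbb E\sum_j(\tilde c_j-c_j)^+\le CJt$. The assumptions just used are symmetric in $S$ and $\tilde S$, so
$$\mathbb E\sum_j|\tilde c_j-c_j|\le CJt.\tag{8}$$

A student outside $T$ with $\tilde\mu(\omega)\ne\mu(\omega)$ lists some $j$ with $\tilde S_{\omega j}$ between $c_j$ and $\tilde c_j$. By (8) and (4) for $\tilde S$, the two matchings differ for $O_p(Nt+J\log N)$ students. This proves the second estimate in the theorem.

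For the first, put $x=t$ and call $j$ good if $\tilde c_j\le c_j+(L-1)t$. Let $\mathcal E$ require that both $c$ and $\tilde c$ lie in $[2\epsilon,1-2\epsilon]^J$. By (8), the conclusion of Step 1 in B.2 holds when $L$ is large.

Strengthen "secure at $a$" by requiring $\tilde S_a>1-\epsilon$, and "eligible for $j$" by requiring $\tilde S_j>S_j+Lt$. Step 2 then applies to both DA runs, and $\tilde c$ is also measurable. An eligible student has $S_j<c_j$ and
$$\tilde S_j>c_j+(L-1)t\ge\tilde c_j>\tilde b_j,$$
so Proposition 1 applies. Steps 3 and 4 hold with $\lambda=\lambda_L$, because $mx\ge1$ and the upper bounds concern smaller events. This proves the first estimate. The last claim follows from $t+\log N/m=o(\min\{1,Jt\})$. ∎

### B.4 Verification of Example 2

Take $\epsilon=1/(8K)$ and $\Lambda$ large. Assumption 1(ii) holds because $\mathbb P(R=(j))=1/(KJ)$ and $\mathbb P(j\in R)\le K/J$. In expectation, at least $7m/8$ students rank $j$ first and score above $2\epsilon$, while at most $m/4$ list $j$ and score above $1-2\epsilon$. Chernoff's bound gives Assumption 1(iii), and likewise 3(i).

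In model (b), every pair of scores has the same nondegenerate Gaussian copula. Given $V$, the scores are independent with continuous positive densities on $[\epsilon,1-\epsilon]$. Assumptions 2 and 4 follow.

In model (a), we may take $\beta_{jk}=C/\sin\angle(\alpha_j,\alpha_k)$. This has finite mean in dimension at least three, so the strong law for U-statistics gives 2(i). Let $\mathcal P$ consist of the STEM/non-STEM pairs for which the Gram determinant of $(\alpha_a,\alpha_j,v)$ exceeds a small constant. Almost surely, these form a positive fraction of all pairs.

For such a pair, condition on $\alpha_j'X=z$ with $z$ bounded. With probability bounded below, $X$ lies in a bounded set on which $\alpha_a'X$ and $v'X$ exceed any prescribed constants. On that set, the new weight $\tilde\alpha_j$ satisfies
$$\tilde\alpha_j'X-z=t\,(v'X-z\,v'\alpha_j)+O(t^2).$$
This gives 2(ii) and 3(iii).

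Finally, $(\alpha_j+\tilde\alpha_j)'X/2$ has bounded density and is independent of $H=(\alpha_j-\tilde\alpha_j)'X/2$. A threshold separates the two indices only if it is within $|H|$ of their average. Since $\mathbb E|H|=O(t)$, Assumption 3(ii) follows. ∎

## Appendix C. Proofs of Results in Section 4

### C.1 Proof of Theorem 4

**Outer bound.** Consider any expansion with $\sigma=o(N)$ added seats, and work on the event $\mathcal E$ of Assumption 1(iii). The following estimates are uniform over $d\in\mathcal D$.

By Lemma 5, only $o_p(N)$ students whose lists are not full change assignment. By Lemma 1, nobody becomes unmatched and at most $\sigma$ students become matched. All programs are full under $\mu$, so total STEM enrollment changes by at most $\sigma$.

Let $\Delta_M$ and $\Delta_W$ be the changes in male and female STEM enrollment. Then
$$|\Delta_M+\Delta_W|\le\sigma,\qquad\Delta_M\le n_{MO}+o_p(N),\qquad-\Delta_W\le n_{WS}+o_p(N).$$
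Hence $\theta(d)=\theta(\mu)+h\Delta_M+o_p(1)\le\theta^++o_p(1)$. Symmetrically, $\theta(d)\ge\theta^--o_p(1)$.

**Inner bound.** Fix $\eta>0$ and let $0<\delta<\eta$. Condition on every student's $V$, gender, list and listed scores. This determines $\mu$, $\tilde\mu$, $b$ and $c$, and leaves all unlisted scores independent.

Call $j$ *good* if $c_j-b_j\ge\delta/m$. Split $(c_j-\delta/m,c_j)$ into equal *lower* and *upper* windows. Call a student *good* if:

- her list is full and $f(V_\omega)\ge\delta$;
- she is none of the students $w_j$;
- $\mu(\omega)=\tilde\mu(\omega)$ is a good program.

We have $q_j\le2\Lambda m$ for large $N$, since $j$ fills with high probability and has at most $\Lambda m$ applicants in expectation. By Lemma 4, each program is full but not good with probability at most $4\Lambda^3\delta+o(1)$. By Lemma 5, $\mu$ and $\tilde\mu$ differ for $o_p(N)$ students. So, for small $\delta$, with probability at least $1-\eta-o(1)$, the event $\mathcal E$ holds and all but $\eta N$ matched students with full lists are good.

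Two good students *can exchange* if neither lists the other's program and each scores in its lower window.

*Claim.* With high probability, any set $A$ of at least $\delta N$ good students outside STEM and any set $B$ of at least $\delta N$ good students in STEM contain a pair, one from each set, who can exchange.

Fix $A$ and $B$. At least $\delta J/(4\Lambda)$ programs enroll $\delta m/2$ or more members of $A$, and the same holds for $B$. For each such program, at most $2K$ programs are listed by more than half of those members. Discarding the corresponding pairs leaves at least $(\delta J/4\Lambda)^2-2KJ$ pairs $(a,j)$.

For each remaining pair, at least $\delta m/4$ members of $A$ at $a$ do not list $j$. Each scores in its lower window with probability at least $\delta^2/(2m)$. The same holds in the other direction. The pair thus yields an exchange with probability at least $(1-e^{-\delta^3/8})^2$.

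Distinct pairs use distinct scores, so all fail with probability at most $e^{-J^2/C}$. There are at most $4^N$ choices of $(A,B)$, and $J^2/N\to\infty$. This proves the claim.

Take a maximal family of disjoint exchanges between good men outside STEM and good women in STEM. By the claim, it has at least $\min\{n_{MO},n_{WS}\}-(\eta+\delta)N$ members. By (F1), $\tilde b_j\le b_j$. Proposition 1 with $\mu'=\tilde\mu$ therefore shows that every subfamily yields an element of $\mathcal D$.

These elements give values from $\theta(\tilde\mu)=\theta(\mu)+o_p(1)$ up to at least $\theta^+-C\eta$, in steps of $h=O_p(1/N)$. Here $C$ does not depend on $\eta$. Reversing the genders covers the lower part of the interval. Since $\eta$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 5

The outer bound in C.1 applies with $\sigma=1$. For the inner bound, use the definitions and conditioning of C.1 with $s=0$. Let $j_1$ be the program that receives the seat.

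For small $\delta$, with probability at least $1-2\eta-o(1)$, the events of C.1 hold together with the following three:

- Program $j_1$ is good, by Lemma 4.
- No program is listed by more than $\delta N/2$ students, by (4).
- At least $\delta N$ unmatched students have full lists, have $f(V_\omega)\ge\delta$ and are none of the $w_j$, by Assumption 4.

**The chain.** Suppose distinct good programs $j_1,\dots,j_i$ have been chosen. If at least $\delta N$ good students attend other programs, choose among them a student $p_i$ who does not list $j_i$ and scores in its upper window. Set $j_{i+1}=\mu(p_i)$. Otherwise, choose such a $p_i$ among the unmatched students just described, and stop.

Step $i$ examines only unlisted scores at $j_i$, which no earlier step has examined. It has at least $\delta N/2$ candidates, each succeeding with probability at least $\delta^2/(2m)$. The construction thus fails with probability at most $Je^{-\delta^3J/4}\to0$. When it stops, fewer than $\delta N$ good students attend programs outside the chain.

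**The preferences.** Consider good students at programs in the chain, other than the $p_i$. The claim in C.1 holds for all sets simultaneously. Among these students it therefore gives at least
$$\min\{n_{MO},n_{WS}\}-(\eta+2\delta)N-J$$
disjoint exchanges between men outside STEM and women in STEM.

Choose any subfamily. Let $d$ carry out these exchanges and move each $p_i$ to $j_i$. This fills every seat, including the new one. By Proposition 1 with $\mu'=\mu$, the matching $d$ is stable after the reform, for the admissible profile in which each student who moves ranks her new program first. It remains to check (F2) twice for this profile.

**$\mu$ is student-optimal before the reform.** Among students who prefer $j_i$ to their assignment, $p_i$ has the highest score. Indeed, she is in the upper window, exchanging students are in the lower window, and the others score at most $b_{j_i}$. So the arrows from programs in the chain lead along the chain to $0$.

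Programs outside the chain have the same arrows as under the list preferences. Those arrows contain no cycle, because $\mu$ is the DA outcome on the lists. Hence there is no cycle.

**$d$ is student-optimal after the reform.** Every student who moves has her first choice, and no $w_j$ moves. The arrows of $d$ are therefore exactly those of $\mu$ under the list preferences, and they contain no cycle.

Thus $\theta(d)\in\Theta^{DA}$. The chain changes $\theta$ by $O_p(J/N)=o_p(1)$. Varying the subfamily, reversing the genders and letting $\eta\downarrow0$ completes the proof as in C.1. ∎
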